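# On the Equivalence of Control Contraction Metrics and Causal Koopman Pole Placement for Uniformly Controllable Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yi and Manchester showed that a stabilizable Koopman model yields a control contraction metric (CCM), and asked for a converse. For models that are linear in the input, the converse is false. We prove a converse for the closed-loop tracking error. Consider a smooth plant of order $n$ and a family of references confined to a compact set. Suppose that the linearizations along the references are uniformly controllable and have a CCM of rate $\lambda$ that uses no future values of the reference. Then every real $n\times n$ matrix $A$ with spectrum in $-\lambda<\operatorname{Re}s<0$ can be assigned. That is, on a tube of fixed radius, a feedback and a uniformly conditioned change of coordinates turn the error dynamics exactly into $\dot z=Az$. Both depend causally on the reference, and no involutivity, flatness or nonresonance condition is needed. Conversely, assignability of this strip implies uniform controllability and causal CCMs of all smaller rates. With a finite preview of the reference, uniform controllability alone is necessary and sufficient for assigning every Hurwitz matrix on a tube. If the plant is also forward complete and the CCM is global, $n$ additional integrators extend the result to any bounded set of errors. The feedback then remains causal, while the coordinates may need preview outside the tube. The construction solves a control dual of the Kazantzis–Kravaris–Luenberger observer equation.

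## I. Introduction

The Koopman operator and contraction analysis both carry linear control design over to nonlinear plants. The first looks for observables that obey a linear time-invariant (LTI) equation. The second stabilizes the linearizations along all trajectories at once [2], with a control contraction metric (CCM) as the certificate [3], [4].

Yi and Manchester [1] related the two approaches in both directions for stability analysis. For control they proved one direction: if an immersion $\varphi$ satisfies
$$
\frac{\partial\varphi}{\partial x}f(x,u)=A_0\varphi(x)+B_0u \tag{1}
$$
with $(A_0,B_0)$ stabilizable, then the plant $\dot x=f(x,u)$ has a CCM. They left the converse open and connected it with finding a control dual of the Kazantzis–Kravaris–Luenberger (KKL) observer [1, Sec. VI].

Equation (1) is now known to be very restrictive [5], [6], and a CCM does not imply it; see Section VI-A. The later stabilizable Koopman models of [7] assume a generalized form of feedback linearizability. We therefore ask for the closed-loop property that (1) provides. With $z=\varphi(x)-\varphi(x_\star)$ and $u=u_\star+\bar Kz$, one has
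$$\dot z=(A_0+B_0\bar K)z$$
along every reference $(x_\star,u_\star)$. The error coordinate is available in real time, and its dynamics are exactly LTI whatever the reference does next. Feedback linearization and flatness [8], [9] provide the same property under strong structural conditions. We show that, near the references, contraction and controllability are enough.

The closest earlier results are the following. Wonham's theorem [11] settles the LTI case. Kazantzis and Kravaris [12] obtained exact linearization with pole placement near one equilibrium of an analytic system, under nonresonance conditions. For linear time-varying (LTV) systems, canonical forms give pole placement under smoothness and pointwise rank conditions [13]. Under uniform controllability, arbitrary decay rates are obtained in [14], and feedback equivalence to a prescribed linear system is studied in [15], [16]; these stabilizing designs use the coefficients on a future time window. Finally, nonautonomous normal form theorems [17], [18] linearize a given contraction under spectral conditions, by maps that in general depend on its whole future. Here the input is used to make the linearizing map itself causal.

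The main contributions, for references in a compact set, are:

1) An equivalence between causal exact pole placement on a tube and the existence of causal CCMs together with uniform controllability. The supremum of the achievable rates is preserved (Theorem 1).

2) A nonlinear version of Wonham's theorem along trajectories. With a finite preview, every Hurwitz matrix is assignable on a tube if and only if the linearizations are uniformly controllable (Theorem 2).

3) Two extensions to large errors by dynamic feedback, again under uniform controllability. One treats any global CCM of a forward complete plant, with causal feedback (Theorem 3). The other treats integrable gains under global bounds, and also has causal coordinates (Theorem 4).

4) Examples showing that neither controllability nor the CCM can be omitted, and that the coordinates cannot in general be functions of the current states $x$ and $x_\star$ alone.

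*Notation.* $|\cdot|$ is the Euclidean or induced norm, and $B_R$ is the open ball of radius $R$ about the origin, with $B_\infty$ the whole space. A metric $M$ is uniformly bounded if $m_1I\preceq M\preceq m_2I$ with $m_1>0$. Dependence on time is measurable, and differential equations hold almost everywhere.

Section II gives the definitions and Section III the main equivalence. Section IV treats large errors. Discussions, examples and concluding remarks follow in Sections V–VII.

## II. Preliminaries

We consider the plant $\dot x=f(x,u)$ with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $f\in C^\infty$. A *reference* is a solution $r=(x_\star,u_\star)$ on $[0,\infty)$. We fix a family $\mathcal R$ of references with values in one compact set. The errors $\tilde x=x-x_\star$ and $\tilde u=u-u_\star$ satisfy
$$
\dot{\tilde x}=g(\tilde x,\tilde u,t):=f(x_\star+\tilde x,u_\star+\tilde u)-f(x_\star,u_\star). \tag{2}
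$$
The linearization along the reference is
$$
\dot\xi=F(t)\xi+G(t)\nu,\qquad F=\frac{\partial f}{\partial x}(r(t)),\quad G=\frac{\partial f}{\partial u}(r(t)). \tag{3}
$$
For a gain $K(t)$, let $\Omega_K(t,s)$ be the transition matrix of $F+GK$.

Dependence on $r$ is suppressed in the notation. A constant is *uniform* if it is independent of time and of $r\in\mathcal R$; the letter $C$ denotes such constants. An object is *causal* if its value at time $t$ is the same for any two references that agree on $[0,t]$. It has *preview* $T$ if this holds with $[0,t+T]$ in place of $[0,t]$.

### A. Controllability and Control Contraction Metrics

**Definition 1** (*uniform controllability*). The plant is uniformly controllable along $\mathcal R$ if, for uniform $T,c>0$,
$$
\int_t^{t+T}\Omega_0(t+T,s)G(s)G(s)^\top\Omega_0(t+T,s)^\top ds\succeq cI. \tag{4}
$$

Equivalently, (3) can be steered from $0$ at time $t$ to any $\xi$ at time $t+T$ with $\|\nu\|_{L^2}\le C|\xi|$. Replacing $\nu$ by $\nu-K\xi$ shows that (4) then holds for $\Omega_K$, with another $c$, whenever $K$ is uniformly bounded.

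**Definition 2** (*CCM*). A CCM of rate $\lambda>0$ along $\mathcal R$ is a uniformly bounded, locally absolutely continuous metric $M(t)$, together with a uniformly bounded gain $K(t)$, such that
$$
\dot M+M(F+GK)+(F+GK)^\top M\preceq-2\lambda M. \tag{5}
$$
A *global CCM* is a smooth, uniformly bounded metric $M(x)$ with a smooth gain $K(x)$ for which (5) holds at every $(x,u)$.

A global CCM is the notion of [1], [3] with an explicit rate. Evaluating it at $x_\star(t)$ gives a causal CCM along $\mathcal R$. Inequality (5) implies
$$
|\Omega_K(t,s)|\le Ce^{-\lambda(t-s)},\qquad t\ge s. \tag{6}
$$

### B. Koopman Mappings for the Tracking Error

**Definition 3** (*assignment*). Let $A\in\mathbb R^{n\times n}$ be Hurwitz and let $R\in(0,\infty]$. Consider a feedback $\tilde u=k(\tilde x,t)$ and a mapping $\phi(\tilde x,t)\in\mathbb R^n$, both $C^1$ in $\tilde x$ and zero at $\tilde x=0$. They are defined on a relatively open set $\mathcal D\subset\mathbb R^n\times[0,\infty)$ that contains $B_R\times[0,\infty)$ and is forward invariant for the closed loop. The pair *assigns $A$ on $B_R$* if, for every $r\in\mathcal R$:

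**K1** (*conditioning*) $\phi(\cdot,t)$ is injective. The matrices $\Phi:=\partial\phi/\partial\tilde x$, $\Phi^{-1}$ and $\partial k/\partial\tilde x$ are uniformly bounded for $\tilde x$ in bounded sets.

**K2** (*linearity*) Along every closed-loop solution in $\mathcal D$, the signal $z=\phi(\tilde x,t)$ satisfies $\dot z=Az$.

We call $A$ *assignable* if such a pair exists for some $R>0$, and *causally assignable* if $k$ and $\phi$ can both be chosen causal.

Condition K2 is the time-varying Koopman equation of [1, Sec. IV] for the closed loop, with a constant matrix:
$$
\frac{\partial\phi}{\partial t}+\Phi\,g(\tilde x,k(\tilde x,t),t)=A\phi. \tag{7}
$$
The uniformity in K1 is essential. Without it, composing the backward flow with $e^{At}$ would solve (7) for any $A$.

## III. Main Results for Tracking Control

**Theorem 1.** For $\lambda\in(0,\infty]$, the following are equivalent.

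(i) The plant is uniformly controllable along $\mathcal R$ and has a causal CCM along $\mathcal R$ of every rate in $(0,\lambda)$.

(ii) Every $A\in\mathbb R^{n\times n}$ with spectrum in $-\lambda<\operatorname{Re}s<0$ is causally assignable.

(iii) The matrix $-aI$ is causally assignable for every $a\in(0,\lambda)$.

Clearly (ii) implies (iii). We prove that (iii) implies (i) in Section III-A, and that (i) implies (ii) in Sections III-B and III-C.

### A. Koopman Implies Contraction and Controllability

**Lemma 1.** Suppose that two uniformly bounded gains satisfy
$$|\Omega_{K_2}(t,s)|\,|\Omega_{K_1}(t,s)^{-1}|\le Ce^{-\mu(t-s)},\qquad t\ge s,$$
with a uniform $\mu>0$. Then the plant is uniformly controllable along $\mathcal R$.

*Proof.* Choose $T>0$ with $Ce^{-\mu T}\le\frac12$, and write $\Omega_i(s)=\Omega_{K_i}(s,t)$. The function $(\Omega_1(s)-\Omega_2(s))\xi_0$ solves (3) from zero at time $t$, with input $(K_1\Omega_1-K_2\Omega_2)\xi_0$. Its value at $t+T$ is $(I-\Omega_2\Omega_1^{-1})\Omega_1\xi_0$. This matrix has a uniformly bounded inverse. Hence every $\xi$ is reached with an input of norm at most $C|\xi|$. ∎

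*Proof of* (iii)⇒(i). Let $(k,\phi)$ assign $A$, and put $K(t)=\frac{\partial k}{\partial\tilde x}(0,t)$. Differentiating $\phi(\tilde x(t),t)=e^{A(t-s)}\phi(\tilde x(s),s)$ at $\tilde x(s)=0$ gives
$$
\Omega_K(t,s)=\Phi(0,t)^{-1}e^{A(t-s)}\Phi(0,s). \tag{8}
$$
In particular, $\Phi(0,\cdot)$ is locally absolutely continuous. For $A=-aI$, the causal metric $M=\Phi(0,t)^\top\Phi(0,t)$ satisfies (5) with equality at rate $a$.

Now take two rates $a_1<a_2$ in $(0,\lambda)$. By (8), their gains satisfy the hypothesis of Lemma 1 with $\mu=a_2-a_1$. ∎

### B. Causal Pole Placement for the Differential Dynamics

In this subsection and the next, the plant is uniformly controllable and $(M,K)$ is a CCM along $\mathcal R$ of finite rate $\lambda$. The spectrum of $A$ lies in $-\lambda<\operatorname{Re}s<0$.

Assignability is invariant under similarity. Passing to a real Jordan form with small off-diagonal blocks, we may assume
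$$
-2aI\preceq A+A^\top\prec0\quad\text{for some }a\in(0,\lambda). \tag{9}
$$
Then balls about the origin are forward invariant for $\dot z=Az$, and $|e^{-At}|\le e^{at}$ for $t\ge0$.

We first need a matrix $\Pi(t)$ that maps solutions of $\dot z=Az$ to solutions of (3). It must stay uniformly invertible without knowledge of the future of $F$ and $G$.

**Lemma 2.** The solution of
$$
\dot\Pi=(F+GK)\Pi-\Pi A+G\Gamma,\qquad \Gamma:=\tfrac12G^\top\Pi^{-\top},\qquad\Pi(0)=I, \tag{10}
$$
exists for all $t\ge0$. The matrices $\Pi$, $\Pi^{-1}$ and $\Gamma$ are uniformly bounded.

*Proof.* On the maximal interval on which $\Pi$ exists and is invertible, $P=\Pi\Pi^\top$ satisfies
$$
\dot P=(F+GK)P+P(F+GK)^\top+GG^\top+Q,\qquad Q=-\Pi(A+A^\top)\Pi^\top. \tag{11}
$$
By (9), $0\preceq Q\preceq2aP$. For $b\in\{0,a\}$ define
$$
P_b(t)=e^{2bt}\Omega_K(t,0)\Omega_K(t,0)^\top+\int_0^te^{2b(t-s)}\Omega_K(t,s)GG^\top\Omega_K(t,s)^\top ds .
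$$
Variation of constants in (11) gives
$$
P(t)-P_b(t)=\int_0^te^{2b(t-s)}\Omega_K(t,s)\,[Q(s)-2bP(s)]\,\Omega_K(t,s)^\top ds .
$$
Hence $P_0\preceq P\preceq P_a$.

By (6) and $a<\lambda$, the matrix $P_a$ is uniformly bounded. The matrix $P_0$ is uniformly positive definite: its first term shows this for $t\le T$, and uniform controllability shows it for $t\ge T$. Thus $\Pi$ stays in a fixed compact set of invertible matrices, and the solution is global. ∎

**Remark 1.** Equation (10) combines two classical devices. With constant data and $\dot\Pi=0$, its first part is the Sylvester equation for pole placement [21]. With $A=0$, it is the square-root form of the covariance equation [22]. The term $\Pi^{-\top}$ makes the controllability Gramian a lower bound for $\Pi\Pi^\top$.

### C. Contraction and Controllability Imply Koopman

We construct the inverse of $\phi$ as the response of the contracting plant to the linear system that it should imitate.

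**Proposition 1.** Under the assumptions of Section III-B, $A$ is assigned on some ball by a pair $(k,\phi)$ with
$$
k(\tilde x,t)=K(t)\tilde x+\Gamma(t)\phi(\tilde x,t). \tag{12}
$$
The values of $k$ and $\phi$ at time $t$ depend only on $r$ and $K$ restricted to $[0,t]$. Moreover, for a uniform $\beta>0$,
$$|\phi(\tilde x,t)-\Pi(t)^{-1}\tilde x|\le C|\tilde x|^{1+\beta}.$$

*Proof.* **Step 1: a family of solutions.** Let $\chi:\mathbb R^n\to[0,1]$ be smooth, equal to $1$ on $B_1$ and to $0$ outside $B_2$. Put $\sigma(z)=\chi(z/\varepsilon)z$ with $0<\varepsilon<\frac12$. For $\zeta_0\in\mathbb R^n$, let $\zeta(s)=e^{As}\zeta_0$, and let $y(s,\zeta_0)$ solve
$$
\dot y=g\big(y,\;K(s)y+\Gamma(s)\sigma(\zeta(s)),\;s\big),\qquad y(0)=\sigma(\zeta_0). \tag{13}
$$
In this step, constants are also independent of $\varepsilon$ and $\zeta_0$.

Write $|y|_M=(y^\top My)^{1/2}$. By (5) and Taylor's formula, as long as $0<|y|\le1$,
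$$
\frac{d}{ds}|y|_M\le-\lambda|y|_M+C(\varepsilon+|y|^2).
$$
For small $\varepsilon$, the solution therefore exists for all $s\ge0$ and satisfies $|y|\le C\varepsilon$.

Along this solution, let $\hat G=\partial g/\partial\tilde u$ and $\hat F=\partial g/\partial\tilde x+\hat GK$. Then
$$
|\hat F-F-GK|+|\hat G-G|\le C(|y|+|\sigma(\zeta)|)\le C\varepsilon. \tag{14}
$$
Using the metric $M$ again, the transition matrix of $\hat F$ satisfies
$$|\hat\Omega(t,s)|\le Ce^{-(\lambda-C\varepsilon)(t-s)}.$$
Fix $\varepsilon$ so small that $\lambda-C\varepsilon>a$. From now on constants may depend on $\varepsilon$.

Define
$$
\pi(z,t):=y(t,e^{-At}z).
$$
This map is smooth in $z$, vanishes at $z=0$, and uses only data on $[0,t]$. By construction, $y(s,\zeta_0)=\pi(\zeta(s),s)$ for all $s\ge0$.

**Step 2: the Jacobian of $\pi$.** Put
$$Y(s)=\frac{\partial\pi}{\partial z}(\zeta(s),s)=\frac{\partial y}{\partial\zeta_0}(s,\zeta_0)\,e^{-As}.$$
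Differentiating (13) gives
$$
\dot Y=\hat FY-YA+\hat G\,\Gamma\,\sigma'(\zeta),\qquad Y(0)=\sigma'(\zeta_0). \tag{15}
$$
The homogeneous equation has solution operator $Y\mapsto\hat\Omega(t,s)Ye^{-A(t-s)}$, which decays exponentially by the choice of $\varepsilon$. Hence $|\partial\pi/\partial z|\le C$ everywhere. In particular, $|y(s)|\le C|\zeta(s)|$.

Subtracting (10) from (15), we find that $\Delta=Y-\Pi$ satisfies
$$
\dot\Delta=(F+GK)\Delta-\Delta A+E,
$$
$$
E=(\hat F-F-GK)Y+(\hat G-G)\Gamma\sigma'(\zeta)+G\Gamma(\sigma'(\zeta)-I).
$$
By (14) and $\sigma'(0)=I$,
$$|E(s)|\le C\min\{1,|\zeta(s)|\},\qquad |\Delta(0)|\le C\min\{1,|\zeta_0|\}.$$

Choose $\beta\in(0,1]$ such that $\mu:=\lambda-(1+\beta)a>0$. If $\zeta(t)=z$, then for $s\le t$,
$$\min\{1,|\zeta(s)|\}\le|\zeta(s)|^\beta\le e^{\beta a(t-s)}|z|^\beta.$$
Variation of constants and (6) now give
$$
\Big|\frac{\partial\pi}{\partial z}(z,t)-\Pi(t)\Big|\le C|z|^\beta\Big(e^{-\mu t}+\int_0^te^{-\mu(t-s)}ds\Big)\le C|z|^\beta. \tag{16}
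$$

**Step 3: inversion.** By (16) and Lemma 2, there is a uniform $\rho\in(0,\varepsilon]$ such that
$$\Big|\Pi^{-1}\frac{\partial\pi}{\partial z}-I\Big|\le\frac12\quad\text{on }B_\rho.$$
Thus $\Pi^{-1}\pi(\cdot,t)$ fixes the origin and differs from the identity by a $\frac12$-Lipschitz map. It is therefore a diffeomorphism of $B_\rho$ onto an open set containing $B_{\rho/2}$.

Let $\mathcal D=\{(\pi(z,t),t):z\in B_\rho,\ t\ge0\}$, and let $\phi(\cdot,t)$ be the inverse of $\pi(\cdot,t)$ on $B_\rho$. The set $\mathcal D$ is relatively open and contains $B_R\times[0,\infty)$ for a uniform $R>0$. With $k$ given by (12), K1 holds. The estimate for $\phi$ follows by integrating (16) and using $|z|\le C|\pi(z,t)|$.

Finally, let $\zeta(t)\in B_\rho$. For $s\ge t$ we have $\zeta(s)\in B_\rho$, so
$$\sigma(\zeta(s))=\zeta(s)=\phi(y(s),s).$$
Equation (13) then says that $y$ solves the closed loop under (12). By uniqueness, every closed-loop solution starting in $\mathcal D$ has this form. Hence $\mathcal D$ is forward invariant and K2 holds. ∎

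*Proof of* (i)⇒(ii). Given $A$, choose a rate $\lambda'<\lambda$ whose strip still contains its spectrum. Apply Proposition 1 to a causal CCM of rate $\lambda'$. This completes the proof of Theorem 1. ∎

**Remark 2.** A CCM of rate larger than $\sup|F|$ already implies uniform controllability, by Lemma 1 with $K_1=0$. Thus causal CCMs of all rates exist along $\mathcal R$ if and only if every Hurwitz matrix is causally assignable.

**Remark 3.** Since $k$ and $\phi$ are causal, the reference may be produced online, even by a planner that measures the plant state. Provided that the resulting reference belongs to $\mathcal R$, the error coordinate obeys $\dot z=Az$ regardless of the planner's decisions.

### D. References Known in Advance

**Theorem 2.** Every Hurwitz matrix in $\mathbb R^{n\times n}$ is assignable if and only if the plant is uniformly controllable along $\mathcal R$. If (4) holds with window $T$, then $k$ and $\phi$ need only preview $T$.

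*Proof.* Necessity follows from (8) and Lemma 1, neither of which uses causality.

For sufficiency we use the classical weighted Gramian design [14], [23]. Given $\lambda>0$, put
$$
W(t)=\int_t^{t+T}e^{-2\lambda(s-t)}\Omega_0(t,s)GG^\top\Omega_0(t,s)^\top ds,\qquad K=-\tfrac12G^\top W^{-1}.
$$
By (4) and the boundedness of $F$ and $G$, the matrix $W$ is a uniformly bounded metric. Differentiation gives
$$\dot W\succeq FW+WF^\top+2\lambda W-GG^\top,$$
which is (5) for $M=W^{-1}$. Thus CCMs of all rates exist with preview $T$, and Proposition 1 applies. ∎

## IV. Extension to Large Tracking Errors

We now allow dynamic feedback. Appending $N$ integrators means adding states $w\in\mathbb R^N$ whose derivative is a new input, with reference $w_\star=0$. Definition 3 is then applied to the error $(\tilde x,w)$. The extended plant inherits uniform controllability. It also inherits a CCM of rate $\lambda$, with metric $\operatorname{diag}(M,I)$ and gain $\operatorname{diag}(K,-\lambda I)$.

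### A. General Control Contraction Metrics

**Theorem 3.** Let the plant be forward complete for locally bounded measurable inputs, be uniformly controllable along $\mathcal R$, and have a global CCM of rate $\lambda$. Append $n$ integrators, and let $A\in\mathbb R^{2n\times2n}$ have spectrum in $-\lambda<\operatorname{Re}s<0$.

Then, for every finite $R$, the matrix $A$ is assigned on $B_R\subset\mathbb R^{2n}$ with a causal feedback. If $\partial f/\partial x$, $\partial f/\partial u$ and $K$ are globally bounded, one may take $R=\infty$. The mapping $\phi$ is causal on a uniform ball about the origin, and has finite preview on each bounded set.

The gain $K(x)$ need not be a Jacobian. The proof has two parts. The first unites a local and a nonlocal controller, a problem studied for example in [24].

**Lemma 3.** Let $(k_1,\phi_1)$ be a causal pair given by Proposition 1. Let $k_0$ be a causal feedback, defined for all $\tilde x$, whose first two derivatives in $\tilde x$ are uniformly bounded on bounded sets, and with $k_0(0,t)=0$. Suppose that under $k_0$, for a uniform $\mu>0$,
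$$
|\tilde x(t)|\le Ce^{-\mu(t-s)}|\tilde x(s)|\qquad\text{for }t\ge s\ge0,\ \ \tilde x(s)\in B_R. \tag{17}
$$
Then $A$ is assigned on $B_R$ with a causal feedback. The mapping $\phi$ equals $\phi_1$ near the origin and has finite preview on bounded sets.

*Proof.* Let $K_i=\frac{\partial k_i}{\partial\tilde x}(0,t)$ for $i=0,1$. By (17) and (8), both matrices $F+GK_i$ are uniformly exponentially stable. Hence the solutions of
$$
\dot W_i=(F+GK_i)W_i+W_i(F+GK_i)^\top+I,\qquad W_i(0)=I, \tag{18}
$$
are causal, uniformly bounded metrics. For each constant $\theta\in[0,1]$, equation (18) is also satisfied by
$$
W_\theta=(1-\theta)W_0+\theta W_1,\qquad K_\theta=[(1-\theta)K_0W_0+\theta K_1W_1]W_\theta^{-1}.
$$

Given $\delta>0$, choose a smooth function $\theta(\tilde x)\in[0,1]$ that equals $0$ outside $B_\delta$, equals $1$ on some ball $B_{\delta_1}$, and satisfies $|\tilde x||\nabla\theta|\le\delta$. A slowly varying function of $\log|\tilde x|$ will do. With $\theta=\theta(\tilde x)$, set
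$$
k=K_\theta\tilde x+(1-\theta)(k_0-K_0\tilde x)+\theta(k_1-K_1\tilde x),\qquad V=\tilde x^\top W_\theta^{-1}\tilde x .
$$
Near the origin, the closed loop is $\dot{\tilde x}=(F+GK_\theta)\tilde x+O(|\tilde x|^{1+\beta})$. Therefore
$$
\dot V\le-|W_\theta^{-1}\tilde x|^2+C(|\tilde x|^\beta+\delta)|\tilde x|^2,
$$
with $C$ independent of $\delta$. For all small $\delta$, the function $V$ thus decays exponentially on a ball whose radius is independent of $\delta$. Reducing $\delta$ further, every solution that reaches $|\tilde x|\le\delta$ stays in that ball and converges exponentially.

Outside $B_\delta$ we have $k=k_0$, so (17) brings every solution from $B_R$ to $|\tilde x|\le\delta$. Let $\mathcal D$ be the union of the forward trajectories from $B_R\times[0,\infty)$. For $(\tilde x,t)\in\mathcal D$, the solution $X(\cdot;\tilde x,t)$ remains in $B_{\delta_1}$ after some time $t+\tau$, where $\tau$ is uniform for bounded $\tilde x$. Following the pull-back argument used in [1], define
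$$
\phi(\tilde x,t)=e^{-A\tau}\phi_1\big(X(t+\tau;\tilde x,t),\,t+\tau\big).
$$
Since $k=k_1$ on $B_{\delta_1}$, increasing $\tau$ does not change this value. This gives K2, and $\phi=\phi_1$ near the origin.

The flow over time $\tau$ is injective. By Grönwall's inequality, its Jacobian and the inverse of its Jacobian are uniformly bounded. This gives K1. The preview needed is $\tau$. ∎

*Proof of Theorem 3.* By Lemma 3, it suffices to construct $k_0$ for the extended plant.

**Step 1: open-loop solutions.** We use the path construction of [3], starting from a straight segment. For a starting time $t_0$ and $w\in\mathbb R^n$, solve for $p\in[0,1]$
$$
\partial_tc=f(c,u),\qquad u(p,t)=u_\star(t)+\int_0^pK(c)\,\partial_pc\,dp',\qquad c(p,t_0)=x_\star(t_0)+pw .
$$
This is an ordinary differential equation in $C^1([0,1],\mathbb R^n)$. Its right-hand side is smooth in $c$, with derivatives bounded on bounded sets.

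We have $c(0,t)=x_\star(t)$, and $\partial_pc$ solves the variational equation with gain $K(c)$. By (5),
$$|\partial_pc|\le\sqrt{m_2/m_1}\,e^{-\lambda(t-t_0)}|w|.$$
So $c$ is bounded in $C^1$ and exists for all $t\ge t_0$.

Put $\hat x(t,w)=c(1,t)-x_\star(t)$ and $\hat u(t,w)=u(1,t)-u_\star(t)$. This is a causal solution of (2) with $\hat x(t_0,w)=w$, and it vanishes for $w=0$. Fix $T_1$ such that
$$|\hat x(t_0+T_1,w)|\le|w|/16.$$
On $[t_0,t_0+T_1]$, the derivatives of $\hat u$ in $w$ are uniformly bounded for bounded $w$.

**Step 2: the feedback.** Alternate periodically between two phases.

- *Sampling*, of length $h\le1$: apply $\tilde u=0$ and $\dot w=g(\tilde x,0,t)-\gamma(w-\tilde x)$, with $\gamma>0$.
- *Holding*, of length $T_1$: apply $\dot w=0$ and $\tilde u=\hat u(t,w)$, where $t_0$ is the start of the phase.

This feedback is causal and has the regularity required in Lemma 3. During sampling, $w-\tilde x$ decays exactly at rate $\gamma$.

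For a forward complete system, the states reached from a bounded set, in bounded time and with inputs in a compact set, form a bounded set [25, Prop. 5.1]. Put $\mathcal N=|\tilde x|+|w|/16$. A solution starting in $B_R$ at any time therefore satisfies $\mathcal N\le R_1$ when the next sampling phase begins, with $R_1$ independent of $h$ and $\gamma$.

Now start a period from $(\tilde x,w)$ with $\mathcal N\le R_1$. Choose $h$ so that $|\tilde x|$ at most doubles during sampling, and put $\epsilon=e^{-\gamma h}$. During holding, $\tilde x$ and $\hat x$ solve (2) with the same input, inside a bounded set independent of $\gamma$. Their distance thus grows by at most a factor $L$ independent of $\gamma$. At the end of the period,
$$
|w^+|\le2|\tilde x|+\epsilon(|\tilde x|+|w|),\qquad|\tilde x^+|\le\tfrac1{16}|w^+|+L\epsilon(|\tilde x|+|w|).
$$
For large $\gamma$ it follows that
$$\mathcal N^+\le\big(\tfrac14+16(L+1)\epsilon\big)\mathcal N\le\tfrac12\mathcal N.$$
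Grönwall's inequality bounds the growth within each period and during the initial partial period. This proves (17).

Under the global bounds, $h$, $L$ and the Grönwall constants are independent of $R$. Then (17) holds with $R=\infty$. ∎

### B. Integrable Gains

When the gain is a Jacobian, the coordinates can be made causal for errors of every size, with conditioning independent of the size.

**Theorem 4.** Let $f=f_0(x)+Bu$ have a global CCM of rate $\lambda$ with $K=\partial\kappa/\partial x$. Assume that $f_0$ and $\kappa$ have bounded first and second derivatives, and that (4) holds with the same constants along all trajectories of the plant. Let $a_1,a_2,\dots$ be distinct numbers in $(0,\bar a]$, where $2\bar a<\lambda$.

Then there is an integer $q$ such that, after $qm$ integrators are appended,
$$A=-\operatorname{diag}(a_1I_m,\dots,a_qI_m,\bar aI_n)$$
is causally assignable. The bounds in K1 hold on all of $\mathcal D$. For every $\tilde x\in\mathbb R^n$ and $t\ge0$, there is a controller state $w$ with $(\tilde x,w,t)\in\mathcal D$.

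*Proof.* Put $\bar f=f_0+B\kappa$ and $v_\star=u_\star-\kappa(x_\star)$. Extend the reference backward to $[-T,0]$ with $v_\star=0$. Let $A_q=-\operatorname{diag}(a_1I_m,\dots,a_qI_m)$ and $\Gamma=[I_m\ \cdots\ I_m]$. Define the causal map $\pi(z,t)=x(t)-x_\star(t)$, where
$$
\dot x(s)=\bar f(x(s))+B\big(v_\star(s)+\Gamma e^{A_q(s-t)}z\big),\qquad x(-T)=x_\star(-T).
$$
Let $\bar F$ be the Jacobian of $\bar f$ along this solution. Its transition matrix $\bar\Omega$ satisfies (6).

Along $\dot z=A_qz$, the Jacobian $Y=\partial\pi/\partial z$ obeys
$$\dot Y=\bar FY-YA_q+B\Gamma,$$
and the second derivative $Z$ obeys
$$
\dot Z[\cdot,\cdot]=\bar FZ[\cdot,\cdot]-Z[A_q\cdot,\cdot]-Z[\cdot,A_q\cdot]+\bar f''[Y\cdot,Y\cdot].
$$
Both start from zero. They are bounded because $2\bar a<\lambda$.

We claim that, for some $q$, the matrix $YY^\top$ is uniformly positive definite for all $z$ and $t\ge0$. For a unit vector $p$, the $i$th block of $p^\top Y$ is
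$$
\int_0^\infty h(s)e^{a_is}ds,\qquad h(s)=p^\top\bar\Omega(t,t-s)B\,\mathbf 1_{\{s\le t+T\}}.
$$
These functions $h$ satisfy $|h(s)|\le Ce^{-\lambda s}$ and $\int_0^T|h|^2\ge c>0$. They are uniformly Lipschitz up to the cut-off point.

If the claim failed for every $q$, there would be such functions $h_q$ whose first $q$ integrals have norm at most $1/q$. By the Arzelà–Ascoli theorem, a subsequence converges almost everywhere to some $h\ne0$. The transform $\int_0^\infty h(s)e^{as}ds$ is analytic for $\operatorname{Re}a<\lambda$. By dominated convergence it vanishes at every $a_i$, and these points accumulate in $[0,\bar a]$. Hence $h=0$, a contradiction.

Fix such a $q$. The map $\pi(\cdot,t)$ is onto: integrating the bounded vector field $Y^\top(YY^\top)^{-1}\tilde x$ for unit time from $z=0$ gives a preimage of $\tilde x$.

Now define
$$
\Psi(z,\eta,t)=\big(\pi(z,t),\ z+Y(z,t)^\top\eta\big),\qquad z\in\mathbb R^{qm},\quad\eta\in B_{\eta_0}\subset\mathbb R^n .
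$$
At $\eta=0$ its Jacobian is $\begin{bmatrix}Y&0\\ I&Y^\top\end{bmatrix}$, which has a uniformly bounded inverse because $YY^\top$ does. Two points with the same image have $z$-components within $C\eta_0$ of each other. On the segment joining them, the Jacobian is within $C\eta_0$ of one such invertible matrix. For small $\eta_0$, the map $\Psi(\cdot,t)$ is therefore injective, with uniformly bounded Jacobian and inverse Jacobian. Its image contains a uniform ball about the origin.

Let $\phi$ be the inverse of $\Psi(\cdot,t)$. With $(z,\eta)=\phi(\tilde x,w,t)$, apply
$$
\tilde u=\kappa(x)-\kappa(x_\star)+\Gamma z,\qquad\dot w=A_qz+(\bar FY-YA_q+B\Gamma-\bar aY)^\top\eta .
$$
This feedback is causal and has a bounded Jacobian. The map $\Psi$ sends solutions of $\dot z=A_qz$, $\dot\eta=-\bar a\eta$ to closed-loop solutions. Forward invariance, K1 and K2 follow. ∎

## V. Discussions

### A. Relations to KKL Observers

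A KKL observer [19], [20] for $\dot x=f(x,t)$ with output $h(x,t)$ is built on the equation
$$
\frac{\partial\mathcal T}{\partial t}+\frac{\partial\mathcal T}{\partial x}f=A\mathcal T+Dh .
$$
Near the origin, the map $\pi$ of Proposition 1 satisfies
$$
\frac{\partial\pi}{\partial t}+\frac{\partial\pi}{\partial z}Az=g(\pi,K\pi+\Gamma z,t). \tag{19}
$$
For LTI data, the stationary forms of these equations are Sylvester equations related by transposition. The roles correspond as follows.

| | KKL observer | Controller |
|---|---|---|
| Driving system | Nonlinear plant | Linear model |
| Driven system | Linear filter | Nonlinear plant |
| Reason the past is forgotten | Hurwitz filter | CCM faster than $A$ |
| Reason for nondegeneracy | Observability | Controllability |
| Use of extra dimensions | Injectivity | Surjectivity (Theorem 4) |

The proposal in [1, Sec. VI-B] keeps the direction of the observer map, from plant to model. Reversing that direction lets the CCM take the place of the stable filter.

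Steady-state responses of contracting plants are familiar from output regulation [26]. Here the driving system grows in backward time, and the response map must be uniformly invertible. The cut-off and the inequality $a<\lambda$ handle the first issue, and Lemma 2 handles the second.

### B. Structure of the Controller

The linear part of (12) is $K+\frac12G^\top P^{-1}$, and it is generated from $K$ by the finite-dimensional filter (10). For $A=-aI$, equation (11) is a linear Lyapunov equation. The nonlinear part requires integrating (13) over the stored reference. We do not claim a finite-dimensional realization of this memory.

## VI. Examples

### A. A Plant That Is Not Feedback Linearizable

Consider
$$
\dot x_1=x_2+\sin x_3,\qquad\dot x_2=x_3,\qquad\dot x_3=u,
$$
written as $\dot x=f_0(x)+Bu$. Its brackets are
$$[f_0,B]=-(\cos x_3,1,0)^\top,\qquad [B,[f_0,B]]=(\sin x_3,0,0)^\top.$$
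Under (1), an immersion would relate $B$ and $[f_0,B]$ to constant vector fields, and the second bracket would vanish. So (1) has no immersive solution in any finite dimension. The span of $B$ and $[f_0,B]$ is not involutive either. The plant is therefore not linearizable by static feedback [8] or, having a single input, by dynamic feedback [10].

Let $\mathcal R$ contain all references with $x_\star$ in a given closed ball about the origin and $|u_\star|\le\frac12$. In (3), the variable $y_1=\xi_1-\cos(x_{\star3})\xi_2$ satisfies
$$\dot y_1=b\,\xi_2,\qquad b=1+u_\star\sin x_{\star3}\in[\tfrac12,\tfrac32].$$
For $\ell>0$, put $y_2=y_1+\xi_2/\ell$ and $y_3=2y_2+\xi_3/\ell^2$. Choose the linear feedback $\nu$ that gives $\dot y_3=-\ell(y_2+y_3)$. Then
$$
\frac{d}{dt}|y|^2=-2\ell\big[by_1^2+(2-b)y_2^2+y_3^2\big]\le-\ell|y|^2 .
$$
So causal CCMs of all rates exist along $\mathcal R$. By Remark 2, every Hurwitz $3\times3$ matrix is causally assignable.

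No assignment for this family has a $C^2$ mapping $\phi$ that depends only on $(x,x_\star)$. Otherwise $\Phi(0,t)^{-1}=\Pi(x_\star(t))$ for a $C^1$ function $\Pi$. By (8), its rows would satisfy
$$
\dot\Pi_1+\Pi_1A=\Pi_2+\cos(x_{\star3})\Pi_3,\qquad\dot\Pi_2+\Pi_2A=\Pi_3 .
$$
These identities hold at all small $(x_\star,u_\star)$, since any short, small trajectory can be continued in $\mathcal R$ by local stabilization. Their dependence on $u_\star$ forces $\Pi_1$ and $\Pi_2$ to be independent of $s=x_{\star3}$. As functions of $s$, the entries of both $\Pi_3$ and $\cos(s)\Pi_3$ then lie in the span of $1$, $s$ and $\sin s$. This forces $\Pi_3=0$, contradicting invertibility.

If $\sin x_3$ is replaced by $\epsilon\sin x_3$ with small $\epsilon\neq0$, the bracket obstruction remains. A stabilizing gain and a quadratic Lyapunov function for the triple integrator then give a constant global CCM. Thus even a constant global CCM does not imply (1).

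### B. Controllability Cannot Be Omitted

The plant
$$\dot x_1=-2x_1+\sin x_1\sin x_2,\qquad\dot x_2=u$$
has the global CCM $M=I$, $K=[0\ \ {-2}]$ of rate $1$. Take the constant references $x_\star=(0,c)$ with $c\in[0,1]$. Along them, $\dot\xi_1=\mu\xi_1$ with $\mu=-2+\sin c$, whatever the input.

If $A$ were assigned, the first row $p$ of $\Phi(0,t)^{-1}$ would satisfy $\dot p=p(\mu I-A)$ by (8). Since $|p|$ is bounded above and away from zero, $\mu$ would be the real part of an eigenvalue of $A$. This cannot hold for a continuum of values of $\mu$. So no matrix is assignable, even with preview or with integrators.

### C. The CCM Cannot Be Omitted

Consider
$$\dot x=x+\sin(3u)\,(\cos u,\sin u)^\top,\qquad x\in\mathbb R^2.$$
Let $\mathcal R$ consist of the references with $x_\star=0$ and $u_\star\in\{0,\pi/3,2\pi/3\}$, where $u_\star$ is constant on each interval $[j,j+1)$ and changes at every positive integer. Then $F=I$, and $G$ lies on one of three lines at mutual angles of $60^\circ$. Condition (4) holds with $T=3$, so Theorem 2 applies.

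Under any causal gain, $\xi(j)$ is determined before the line for $[j,j+1)$ is chosen. One of the two permitted lines makes an angle of at least $30^\circ$ with $\xi(j)$. The component of $\xi$ orthogonal to that line is unaffected by the input, so
$$|\xi(j+1)|\ge\frac e2\,|\xi(j)|.$$
Choosing such a line at every step gives a reference along which the linearization is unstable. By (8), no Hurwitz matrix is causally assignable.

## VII. Concluding Remarks

For references in a compact set, we have shown that causal CCMs together with uniform controllability are equivalent to exact causal pole placement, throughout the corresponding strip, on a uniform tube. This gives a closed-loop converse to the control result of [1], whose literal converse is false. Equation (19) supplies the dual of the KKL equation on which the construction rests.

Two questions remain open. One is whether the preview used by $\phi$ in Theorem 3 can be removed for nonintegrable gains. The other is when the memory of the reference has a finite-dimensional realization.
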